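# Twin Dyads Set the Worst-Case Stability Boundary of Reciprocally Coupled Mass–Damper Robots Under Constant Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether two different robots can tolerate less communication delay with each other than each tolerates with an identical twin. For spring-coupled linear mass–damper robots and constant delays, we prove that they cannot. The result holds for any number of robots and virtual proxies joined by reciprocal springs on a connected graph. The group is stable whenever half of its longest round-trip link delay is below the twin delay margin of every body, evaluated at the total stiffness attached to that body. This closed-form test is the least restrictive body-by-body criterion valid for all topologies and all delays under a common bound. In that setting it admits up to about 74% more stiffness than the better of the small-gain and passivity bounds. The test extends to spring–damper links with a common damping-to-stiffness ratio $\tau$. Passing it at a delay bound $\delta$ also guarantees stability under every constant grip stiffness when $\tau\le\delta/3$, and the constant $1/3$ cannot be increased.

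**Index Terms**—Dyadic interaction, time-delayed haptics, heterogeneous networks, delay margin.

## I. Introduction

Robot-mediated interaction allows a therapist and a patient to exchange forces from different sites. Recent systems connect three patients across intercity networks [1]. As such networks grow, the robots that meet in a session will differ in inertia and damping, and their partners may be unknown when they are tuned. A stability guarantee is therefore most useful when it can be issued for each robot separately.

Du et al. [2] analysed two mass–damper robots joined by a delayed virtual spring. For identical robots, they obtained the maximum tolerable delay in a short closed form. For different robots, their calculation requires the roots of a sixth-order frequency polynomial, and a virtual proxy raises the order to ten. These calculations must be repeated for every combination of hardware. They leave open whether the formula for identical robots says anything about a mixed pair. There is reason to doubt it, since one robot could supply a resonant gain while the other supplies the phase lag.

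This study proves that, for linear mass–damper bodies with reciprocal coupling and constant delays, the formula for identical robots determines the worst case. A mixed dyad has a delay margin at least as large as the smaller of its two twin margins. The same bound holds for groups of any size, with unequal and direction-dependent delays, when each body is tested at its total attached stiffness. It is attained only by groups whose bodies are scaled copies of one another.

We also determine when this hands-off test remains valid after operators add grip stiffness. It always does for pure springs. For spring–damper links, the guarantee holds exactly when the common damping-to-stiffness ratio is at most one third of the delay bound. Finally, we evaluate the test for the H-MAN robots identified in [2].

## II. Problem Formulation and Review of Stability Criteria

### A. Problem Statement

A *twin dyad* consists of a robot coupled to an identical copy, with no operator attached. Any criterion that approves robots individually, for use in arbitrary groups, must at least ensure that their twin dyads are stable. Our question is whether this necessary condition is also sufficient.

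### B. Limitations of Existing Stability Frameworks

Consider a body with mass $m_i$, damping $b_i$ and total attached stiffness $k_i$. For pure springs and a common delay bound $\delta$, two explicit sufficient conditions are standard:

$$
k_i<\frac{b_i^2}{2m_i}\ \text{ for all } i,\qquad\text{or}\qquad k_i<\frac{b_i}{\delta}\ \text{ for all } i. \tag{1}
$$

The first is the delay-independent small-gain bound [2], [3]. The second follows from passivity arguments for teleoperators and robot networks [4], [5], which also cover nonlinear robots. The first ignores the delay, and the second ignores the mass.

The closest earlier work goes beyond both bounds in the frequency domain. Münz, Papachristodoulou and Allgöwer enclose the spectrum of a delayed interconnection in a convex set. They treat identical agents in [3], [6] and non-identical agents, including agents of relative degree two, in [7]. Lestas and Vinnicombe [8] give Nyquist-like conditions for heterogeneous networks, and Pates and Vinnicombe [9] develop scalable design from frequency-wise separation conditions.

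We take the strategy of separating the agents from the network from these works, and Lemma 2 below is an estimate of their type. Such criteria require the frequency responses of different agents to satisfy a common geometric condition. The new step is Lemma 4, which shows that one condition accommodates *every* mass–damper body that passes its twin test. To our knowledge, this exactness has not been established before.

### C. System Modelling of Robot-Mediated Group Interaction

A *group* consists of $n\ge2$ bodies, each a robot or a virtual proxy, governed by

$$
m_i\ddot x_i+b_i\dot x_i+c_ix_i=\sum_{l}k_{il}\Big(1+\tau\frac{d}{dt}\Big)\big(x_l(t-\delta_{il})-x_i(t)\big)+f_i(t). \tag{2}
$$

Here $m_i,b_i>0$, the delays $\delta_{il}\ge0$ are constant, and $f_i$ is an exogenous force. The coupling is reciprocal, meaning $k_{il}=k_{li}\ge0$, with $k_{ii}=0$. Pairs with $k_{il}>0$ are *links*, and they form a connected graph. We write $k_i=\sum_lk_{il}$.

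The ratio $\tau\ge0$ is common to all links, and $\tau=0$ gives pure springs. The *grip* $c_i\ge0$ is the stiffness with which an operator pulls towards a target, whose motion is absorbed in $f_i$. Any arm inertia must be included in $m_i$.

The group has *latency at most* $\delta$ if

$$
\delta_{il}+\delta_{li}\le2\delta\quad\text{on every link}. \tag{3}
$$

The direct and proxy models of [2] are the two-body and three-body chains with $\tau=0$ and no grips.

### D. Zero-Crossing Methodology

The characteristic roots of (2) are the zeros of $\det P(s)$, where

$$
P(s)=\operatorname{diag}(m_is^2+b_is+c_i)+(1+\tau s)\Big(\operatorname{diag}(k_i)-\big[k_{il}e^{-s\delta_{il}}\big]\Big).
$$

**Definition 1.** A group is *stable* if it has no nonzero root with $\operatorname{Re}s\ge0$, and the multiplicity of $s=0$ equals $\dim\ker P(0)$.

The permitted root at zero represents a common translation. Since (2) is of retarded type, stability implies that every unforced motion converges exponentially to rest at a common position. We use the following form of the zero-crossing principle [10], proved in Appendix A.

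**Lemma 1.** *Suppose that, for every $\lambda\in[0,1]$, the group with delays $\lambda\delta_{il}$ has no root $j\omega$ with $\omega>0$. Then the group is stable.*

## III. Analytical Derivation of the Worst-Case Stability Boundary

### A. Generalised Network Constraints

Define the normalised dynamic stiffness of body $i$ by

$$
w_i(s)=1+\frac{m_is^2+b_is+c_i}{k_i(1+\tau s)}. \tag{4}
$$

A root $j\omega$ corresponds to a vector $X\ne0$ satisfying

$$
k_iw_iX_i=\sum_lk_{il}e^{-j\omega\delta_{il}}X_l,\qquad w_i=w_i(j\omega). \tag{5}
$$

The topology enters our analysis only through two inequalities.

**Lemma 2.** *Assume (3) and (5), and put $\nu=\omega\delta>0$. Then*

$$
\sum_ik_i|X_i|^2\big(|w_i|^2-1\big)\le0, \tag{6}
$$

*with equality only if $e^{-j\omega\delta_{il}}X_l=w_iX_i$ whenever $k_{il}>0$. If $\nu<\pi$, then also*

$$
\sum_ik_i|X_i|^2\operatorname{Im}\big[e^{j\nu/2}(w_i-1)\big]\le0. \tag{7}
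$$

*Proof.* By (5), $w_iX_i$ is a weighted mean of the numbers $e^{-j\omega\delta_{il}}X_l$. Strict convexity of $|\cdot|^2$ gives

$$
k_i|w_iX_i|^2\le\sum_lk_{il}|X_l|^2,
$$

with equality only if these numbers coincide over all neighbours $l$. Summing over $i$ and using reciprocity proves (6) and its equality condition.

For each link, put $\psi_{il}=\omega(\delta_{il}+\delta_{li})/2\in[0,\nu]$ and

$$
\rho_{il}=2\operatorname{Re}\big[\bar X_iX_le^{-j\omega(\delta_{il}-\delta_{li})/2}\big].
$$

Multiplying (5) by $\bar X_i$ and summing gives $\sum_ik_iw_i|X_i|^2=\sum_{i<l}k_{il}\rho_{il}e^{-j\psi_{il}}$. The left side of (7) therefore equals

$$
\sum_{i<l}k_{il}\Big[\rho_{il}\sin\big(\tfrac\nu2-\psi_{il}\big)-\big(|X_i|^2+|X_l|^2\big)\sin\tfrac\nu2\Big].
$$

Each term is nonpositive, because $|\rho_{il}|\le|X_i|^2+|X_l|^2$ and $|\nu/2-\psi_{il}|\le\nu/2<\pi/2$. ∎

### B. Explicit Stability Boundary for Twin Dyads

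Consider two identical bodies without grips, joined with stiffness $k$. Their *twin margin* $\mathcal T(m,b,k)$ is the least symmetric one-way delay at which a root $j\omega$ with $\omega>0$ occurs. The characteristic equation is $w(s)^2=e^{-2s\delta}$, and

$$
|w(j\omega)|^2-1=\frac{\omega^2(m^2\omega^2+b^2+2bk\tau-2mk)}{k^2(1+\tau^2\omega^2)}. \tag{8}
$$

Hence $\mathcal T=\infty$ if $2mk\le b^2+2bk\tau$. Otherwise there is exactly one crossing frequency $\omega_c$. At that frequency, $1-w$ has argument $-\gamma$, where

$$
\gamma=\arctan\frac{b}{m\omega_c}+\arctan(\tau\omega_c).
$$

Since $|w|=1$ and $w\ne1$, we have $0<\gamma<\pi/2$ and $w=-e^{-2j\gamma}$. Consequently,

$$
\mathcal T=\frac{2}{\omega_c}\Big[\arctan\frac{b}{m\omega_c}+\arctan(\tau\omega_c)\Big],\qquad
\omega_c=\frac{\sqrt{2mk-b^2-2bk\tau}}{m}. \tag{9}
$$

For $\tau=0$, this is the formula for identical robots in [2].

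The first expression in (9) decreases with $\omega_c$, while $\omega_c$ decreases with $b$ and increases with $k$. Thus, where it is finite, $\mathcal T$ is strictly decreasing in $k$. It also increases continuously and strictly with $b$ until it reaches infinity.

Now fix $\delta>0$ and introduce the dimensionless quantities

$$
\mu=\frac{m}{k\delta^2},\qquad\beta=\frac{b}{k\delta},\qquad\sigma=\frac\tau\delta,\qquad\nu=\omega\delta.
$$

For $0<\theta<\pi$, define

$$
M(\theta)=\frac{1+\cos\theta}{\theta^2}+\sigma\frac{\sin\theta}{\theta},\qquad
B(\theta)=\frac{\sin\theta}{\theta}-\sigma(1+\cos\theta). \tag{10}
$$

Separating real and imaginary parts in (4) shows that a body without a grip satisfies

$$
w(j\theta/\delta)=-e^{-j\theta}\iff(\mu,\beta)=(M(\theta),B(\theta)). \tag{11}
$$

The function $M$ is a strictly decreasing bijection from $(0,\pi)$ onto $(0,\infty)$.

**Lemma 3.** *If $\theta$ is determined by $M(\theta)=\mu$, then $\mathcal T-\delta$ has the sign of $\beta-B(\theta)$.*

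*Proof.* By the derivation of (9), $\mathcal T=\delta$ exactly when the left side of (11) holds for some angle in $(0,\pi)$. Since $M$ is injective, this is equivalent to $\beta=B(\theta)$. The claim follows because $\mathcal T$ increases continuously to infinity with $\beta$. In particular, if $B(\theta)\le0$, then $\mathcal T>\delta$ for all $\beta>0$. ∎

### C. Stability of Heterogeneous Groups

The next lemma combines (6) and (7) with weights that do not depend on the body. Its proof is given in Appendix B.

**Lemma 4.** *For every $\sigma\ge0$ and $\nu>0$, there are weights $p,r\ge0$, with $r=0$ if $\nu\ge\pi$, having the following property. Suppose a body satisfies $\mathcal T\ge\delta$, and either $c=0$ or $\sigma\le1/3$. Then its value $w=w(j\nu/\delta)$ satisfies*

$$
Q(w):=p\big(|w|^2-1\big)+r\operatorname{Im}\big[e^{j\nu/2}(w-1)\big]\ge0. \tag{12}
$$

*Equality requires $p>0$, $\nu<\pi$, $c=0$ and $(\mu,\beta)=(M(\nu),B(\nu))$.*

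For pure springs and $\nu<\pi$, the weights satisfy

$$
\frac rp=\frac{8\cos^3(\nu/2)}{\nu+\sin\nu}.
$$

The curve $Q=0$ is then a circle through $1$ and $-e^{-j\nu}$. The network requires some body to lie on or inside this circle, whereas every body with $\mathcal T>\delta$ lies outside it.

**Theorem 1 (twin test).** *Let the group (2) have latency at most $\delta>0$. Assume that either all grips vanish or $\tau\le\delta/3$. If*

$$
\delta<\min_i\mathcal T(m_i,b_i,k_i), \tag{13}
$$

*then the group is stable. If equality holds in (13), the group is still stable unless all of the following hold:*

1. *All grips vanish.*
2. *The ratios $m_i/k_i$ and $b_i/k_i$ are independent of $i$.*
3. *Every link has round-trip delay $2\delta$.*

*Proof.* Assume $\delta\le\min_i\mathcal T(m_i,b_i,k_i)$, and suppose that (5) has a solution $X\ne0$ with $\omega>0$. Lemma 2 gives

$$
\sum_ik_i|X_i|^2Q(w_i)\le0.
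$$

By Lemma 4, every term is nonnegative. Thus $Q(w_i)=0$ whenever $X_i\ne0$. It follows that $p>0$ and $\nu<\pi$, and that (6) is an equality. By (11), $w_i=-e^{-j\nu}$ whenever $X_i\ne0$.

The equality condition in Lemma 2 now shows that every neighbour of a moving body also moves. Since the graph is connected, all $X_i$ are nonzero. Lemma 4 gives statements 1 and 2, and Lemma 3 shows that every twin margin equals $\delta$.

Multiplying the two equality conditions on a link gives

$$
e^{-j\omega(\delta_{il}+\delta_{li})}=e^{-2j\nu}.
$$

As $0\le\omega(\delta_{il}+\delta_{li})\le2\nu<2\pi$, statement 3 follows.

An imaginary root is therefore possible only in the stated exceptional case. If all delays are multiplied by $\lambda<1$, the same argument applies and statement 3 fails. Lemma 1 completes the proof. ∎

**Corollary 1 (mixed dyads).** *Let $\mathcal D(m_1,b_1,m_2,b_2,k)$ be the least symmetric one-way delay at which a dyad without grips has a nonzero imaginary root. Then*

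$$
\mathcal D(m_1,b_1,m_2,b_2,k)\ge\min\{\mathcal T(m_1,b_1,k),\,\mathcal T(m_2,b_2,k)\}.
$$

*The inequality is strict if the robots differ and the right side is finite.*

*Proof.* Apply Theorem 1 with $n=2$. If the robots differ, statement 2 fails, so the dyad is stable up to and including the smaller twin margin. ∎

**Corollary 2 (exactness).** *Fix $\delta>0$, $\tau\ge0$ and a set $\mathcal C$ of positive triples $(m,b,k)$. The following are equivalent:*

1. *Every group without grips, with latency at most $\delta$ and all $(m_i,b_i,k_i)\in\mathcal C$, is stable.*
2. *Every triple in $\mathcal C$ satisfies $\mathcal T(m,b,k)>\delta$.*

*Proof.* Theorem 1 shows that 2 implies 1. If a triple has $\mathcal T\le\delta$, its twin dyad with delay $\mathcal T$ violates 1. ∎

The bound is also attained on every bipartite graph, including chains and stars. Choose bodies with common ratios $m_i/k_i$ and $b_i/k_i$ and a finite twin margin, and set every delay to $\mathcal T$. Taking $X_i=\pm1$ on the two vertex classes then solves (5) at $\omega_c$.

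### D. Effect of Model-Based Parameters

For pure springs, (13) can be solved for the stiffness. Let $\theta\in(0,\pi)$ be the unique solution of $\theta\tan(\theta/2)=b\delta/m$. By (11) and the monotonicity of $\mathcal T$ in $k$, the condition $\mathcal T>\delta$ is equivalent to

$$
k<k_*:=\frac b\delta\cdot\frac{\theta}{\sin\theta}=\frac{b^2}{2m}\cdot\frac1{\sin^2(\theta/2)}. \tag{14}
$$

Both correction factors exceed one, so (14) strictly improves both bounds in (1). It approaches the passivity bound as $b\delta/m\to0$ and the small-gain bound as $b\delta/m\to\infty$.

The first factor increases with $\theta$ and the second decreases. The gain over the better bound in (1) is therefore greatest where they coincide, at $b\delta/m=2$. There $\theta\approx1.721$, and both factors are approximately $1.74$.

A group that passes (13) continues to pass if any link is softened or any body damping is increased. When $\tau\le\delta/3$, it also remains stable under every constant grip stiffness. The following proposition, proved in Appendix C, shows that these guarantees do not survive four natural relaxations.

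**Proposition 1.** *Each of the following changes to Theorem 1 admits a system that passes the modified test and has a root with $\operatorname{Re}s>0$:*

1. *Allowing grips at any prescribed ratio $\tau/\delta>1/3$.*
2. *Testing each body against its twin with its grip applied, even when $\tau=0$.*
3. *Testing each body only against the delays of its own links.*
4. *Dropping reciprocity of the stiffnesses.*

Statement 2 shows that the twin principle is not a general property of second-order systems. It fails within the class of grounded mass–spring–damper bodies.

### E. Analytical Extension to Virtual Proxies and Multi-DOF Robots

In the proxy architecture of [2], two robots are attached to a proxy $(m_p,b_p)$ by springs $k_1$ and $k_2$. Theorem 1 guarantees stability at latency at most $\delta$ whenever

$$
\delta<\min\{\mathcal T(m_1,b_1,k_1),\ \mathcal T(m_p,b_p,k_1+k_2),\ \mathcal T(m_2,b_2,k_2)\}.
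$$

This sufficient condition requires no tenth-order polynomial, and it allows both links to be delayed.

The multi-DOF criterion in [2] pairs corresponding axes of the two robots. The twin test does not require the axes to be aligned.

**Corollary 3.** *Let $x_i\in\mathbb R^d$ in (2), with scalar link stiffnesses and latency at most $\delta$. Suppose that the mass, damping and grip matrices of body $i$ are diagonal in an orthonormal frame of its own, with entries $m_i^a,b_i^a>0$ and $c_i^a\ge0$. Assume that either all grips vanish or $\tau\le\delta/3$. If $\delta<\mathcal T(m_i^a,b_i^a,k_i)$ for every body $i$ and axis $a$, the group is stable for all orientations of these frames.*

*Proof.* In (5), $w_i$ becomes a matrix $W_i$ that is diagonal in the frame of body $i$. In that frame,

$$
\|W_iX_i\|^2=\sum_a|w_i^a|^2|X_i^a|^2,\qquad X_i^*W_iX_i=\sum_aw_i^a|X_i^a|^2.
$$

The proof of Lemma 2 applies with Euclidean norms and inner products. It gives $\sum_{i,a}k_i|X_i^a|^2Q(w_i^a)\le0$, whereas Lemmas 3 and 4 make every $Q(w_i^a)$ positive. Hence there is no root $j\omega$ with $\omega>0$ at any latency up to $\delta$. Lemma 1, whose proof covers this case, gives stability. ∎

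## IV. Stability for Identified Rehabilitation Robots

Du et al. [2] report the following values of $(m,b)$, in kg and Ns/m, for two planar H-MAN robots.

| Robot | $x$-axis | $y$-axis |
|---|---|---|
| H-MAN₁ | (0.8334, 7.7257) | (1.0649, 10.1168) |
| H-MAN₂ | (0.7776, 7.4208) | (1.3407, 9.3496) |

Table I evaluates (1) and (14) at the three nonzero delays used in their experiments. Each entry is the minimum over the four axes, rounded down.

**Table I. Certified total stiffness per robot (N/m), for pure springs.**

| Delay bound | Small gain | Passivity | Twin test |
|---|---|---|---|
| 84 ms | 32 | 88 | 113 |
| 167 ms | 32 | 44 | 70 |
| 334 ms | 32 | 22 | 49 |

Within the identified model, the last column applies to any number of these robots, on any connected graph and in any relative orientation. It also allows arbitrary constant isotropic grip stiffness. Apart from rounding, no entry in that column can be increased, because two copies of H-MAN₂ attain the limit along their $x$-axes. The entries do not include arm inertia, which must be added to the masses before applying the test to a held robot.

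## V. Discussion

Heterogeneity can be tuned to enlarge the delay margin of second-order networks, as Montanari et al. showed by optimisation in a flocking model [11]. Theorem 1 gives a complementary guarantee for (2) that requires no tuning. No mixture of bodies has a smaller margin than the twin dyad of its most vulnerable member.

The grip threshold bears on how haptic systems are validated. Du et al. [2] tested their stability boundary without operators, and then emulated the operators through virtual springs. For pure spring links, Theorem 1 shows that such added stiffness cannot destabilise a configuration that passes the twin test. Adding a damper to the link may appear to be a harmless precaution. Once $\tau>\delta/3$, however, some robots that pass the hands-off test become unstable when gripped.

The analysis is limited to linear dynamics, constant parameters and delays, and a common ratio $\tau$. The test is exact over a class of groups, so a particular heterogeneous group may tolerate more delay than it certifies. For a known pair, the calculation in [2] remains the way to obtain that larger margin. Our results concern stability and make no prediction about tracking error or therapeutic benefit.

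## VI. Conclusion

For reciprocally coupled mass–damper robots under constant delays, the worst-case stability boundary is set by a robot coupled to its own twin. One closed-form inequality per body and axis therefore certifies groups of any size. No less restrictive body-by-body criterion is valid over all topologies under a common delay bound. The guarantee extends to arbitrary constant grip stiffness exactly when the common damping-to-stiffness ratio of the links is at most one third of that bound.

## Appendix

### A. Analytical Proof of the Zero-Crossing Principle

*Proof of Lemma 1.* Let $P_\lambda$ be the characteristic matrix with delays $\lambda\delta_{il}$. The matrix $P_\lambda(0)$ is symmetric, positive semidefinite and independent of $\lambda$. Its kernel $N$ consists of the common translations $X=(v,\dots,v)$ that no grip resists. Put $q=\dim N$. For real nonzero $X\in N$,

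$$
X^{\mathsf T}P_\lambda'(0)X=\sum_iv^{\mathsf T}b_iv+\lambda|v|^2\sum_{i,l}k_{il}\delta_{il}>0.
$$

In the setting of Corollary 3, $b_i$ denotes the damping matrix.

Choose an orthonormal basis adapted to $N\oplus N^\perp$, and divide the first $q$ rows of $P_\lambda(s)$ by $s$. At $s=0$, the resulting matrix is block triangular with invertible diagonal blocks. Hence

$$
\chi_\lambda(s)=s^{-q}\det P_\lambda(s)
$$

is entire in $s$, jointly continuous in $(\lambda,s)$, and nonzero at $s=0$. By hypothesis and conjugate symmetry, it has no zero on the imaginary axis.

As $|s|\to\infty$ in the closed right half-plane, $P_\lambda(s)/s^2$ tends to the mass matrix, uniformly in $\lambda$. All right half-plane zeros therefore lie in a fixed half-disc. By the argument principle, their number is independent of $\lambda$.

Finally, for complex $X\ne0$ we have $X^*P_0(s)X=a_2s^2+a_1s+a_0$, with $a_2,a_1>0$ and $a_0\ge0$. This polynomial has no zero with $\operatorname{Re}s>0$. The number of right half-plane zeros is thus zero. ∎

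### B. Analytical Proof of the Separation Inequality

*Proof of Lemma 4.* For a body without a grip,

$$
w=1+\frac{-\mu\nu^2+j\beta\nu}{1+j\sigma\nu}.
$$

A grip replaces $\mu$ by $\mu'=\mu-c/(k\nu^2)$.

**1) Two identities.** For $0\le\theta<\pi$, define

$$
\alpha(\theta)=\frac\theta2-\arctan(\sigma\theta)\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad h(\theta)=\theta\tan\alpha(\theta).
$$

For all real $\mu$ and $\beta$, direct calculation gives

$$
|w|^2-1=\frac{\nu^2}{1+\sigma^2\nu^2}E(\mu,\beta),\qquad E=\mu^2\nu^2+\beta^2+2\sigma\beta-2\mu, \tag{15}
$$

and, when $\nu<\pi$,

$$
\operatorname{Im}\big[e^{j\nu/2}(w-1)\big]=\frac{\nu\cos\alpha(\nu)}{\sqrt{1+\sigma^2\nu^2}}\big(\beta-\mu h(\nu)\big). \tag{16}
$$

If $(\mu,\beta)=(M(\theta),B(\theta))$, then $w=-e^{-j\theta}$ at $\nu=\theta$, so both left sides vanish there. Consequently, for every $\nu>0$,

$$
B(\theta)=M(\theta)h(\theta),\qquad E(M(\theta),B(\theta))=M(\theta)^2(\nu^2-\theta^2). \tag{17}
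$$

**2) Convexity.** The function $\alpha$ is convex, vanishes at zero, and is positive near $\pi$. Hence there is $\theta_0\in[0,\pi)$ such that $\alpha\le0$ on $[0,\theta_0]$, $\alpha(\theta_0)=0$, and $\alpha>0$ on $(\theta_0,\pi)$. Both $h$ and $B$ have the sign of $\alpha$ on $(0,\pi)$.

On $(\theta_0,\pi)$, convexity gives $\theta\alpha'\ge\alpha>\sin\alpha\cos\alpha>0$. Therefore $h'>0$ on this interval, and

$$
\theta h''-h'=\sec^2\!\alpha\,\big[\theta\alpha'-\sin\alpha\cos\alpha+\theta^2\alpha''+2\theta^2(\alpha')^2\tan\alpha\big]>0.
$$

Thus $h$ is a convex function of $\theta^2$ there. For $\nu\in(\theta_0,\pi)$ and $\theta\in[\theta_0,\pi)$, its tangent inequality reads

$$
h(\theta)-h(\nu)\ge\frac{h'(\nu)}{2\nu}(\theta^2-\nu^2). \tag{18}
$$

**3) Choice of weights.** If $\nu\le\theta_0$, take $p=0$ and $r=1$. Since $h(\nu)\le0$, (16) gives $Q>0$ for every body without a grip.

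For $\nu>\theta_0$, define

$$
F(\mu,\beta)=
\begin{cases}
E(\mu,\beta)+\dfrac{2\nu M(\nu)}{h'(\nu)}\big(\beta-\mu h(\nu)\big),&\nu<\pi,\\[2mm]
E(\mu,\beta),&\nu\ge\pi.
\end{cases}
$$

By (15) and (16), $F=Q(w)$ for weights $p>0$ and $r\ge0$ that depend only on $\nu$ and $\sigma$, with $r=0$ if $\nu\ge\pi$. The function $F$ is strictly increasing in $\beta\ge0$.

Let $\theta\in[\theta_0,\pi)$ with $\theta>0$. If $\nu\ge\pi$, then (17) gives $F(M(\theta),B(\theta))>0$. If $\nu<\pi$, then (17) and (18) give

$$
F(M(\theta),B(\theta))\ge M(\theta)\big(M(\nu)-M(\theta)\big)(\theta^2-\nu^2)\ge0. \tag{19}
$$

Since $M$ is strictly decreasing, the last inequality is strict unless $\theta=\nu$.

**4) Bodies without grips.** Let $\nu>\theta_0$ and $\mathcal T\ge\delta$, and write $\mu=M(\theta)$. Lemma 3 gives $\beta\ge B(\theta)$.

If $\theta\ge\theta_0$, then $B(\theta)\ge0$, so

$$
F(\mu,\beta)\ge F(M(\theta),B(\theta))\ge0.
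$$

Equality requires $\beta=B(\theta)$ and $\theta=\nu<\pi$, as claimed.

If $\theta<\theta_0$, then $\mu>M(\theta_0)$ and $B(\theta_0)=0$. Step 3 gives $F(M(\theta_0),0)>0$. The quotient $F(\mu,0)/\mu$ is affine in $\mu$ with slope $\nu^2$. Hence $F(\mu,\beta)>F(\mu,0)>0$.

**5) Bodies with grips.** The partial fraction expansion of the cotangent gives

$$
B'(\theta)=\sin\theta\Big[\sigma-\frac{1-\theta\cot\theta}{\theta^2}\Big]
=\sin\theta\Big[\sigma-\sum_{a=1}^\infty\frac{2}{a^2\pi^2-\theta^2}\Big]. \tag{20}
$$

The sum increases strictly from $1/3$ on $(0,\pi)$. If $\sigma\le1/3$, then $B$ decreases strictly to zero. In particular, $\theta_0=0$ and $h>0$ on $(0,\pi)$.

Let $c>0$, so that $\mu'<\mu=M(\theta)$ and $Q(w)=F(\mu',\beta)$. If $\mu'\le0$, every term of $F(\mu',\beta)$ is nonnegative and $\beta^2>0$, so $Q>0$. Otherwise $\mu'=M(\theta')$ for some $\theta'>\theta$. Then $\beta\ge B(\theta)>B(\theta')>0$, and Step 3 gives

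$$
F(\mu',\beta)>F(M(\theta'),B(\theta'))\ge0.
$$

∎

### C. Counterexamples to Relaxed Tests

*Proof of Proposition 1.* Each example first produces an imaginary root. At a non-real $s$, the stated equation determines two real parameters continuously in $s$. Moving $s$ slightly to the right and solving again for these parameters gives an unstable root. Positivity of the parameters and the strict twin inequalities are preserved.

**1) Grips with $\sigma>1/3$.** Take $k=\delta=1$. There is an angle $\theta$ with $B(\theta)>\max\{0,1-2\sigma\}$. For $\sigma\le1/2$, this follows from $B(0^+)=1-2\sigma$ and (20), which makes $B'$ positive near zero. For $\sigma>1/2$, it follows because $B>0$ near $\pi$.

Put $b=B(\theta)$. Choose $\theta_1<\theta$ so small that $B(\theta_1)<b$, and put $m=M(\theta_1)$. Lemma 3 gives $\mathcal T>1$. Now give both twins the grip $c=(m-M(\theta))\theta^2>0$. By (11), $s=j\theta$ solves the antisymmetric mode equation

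$$
ms^2+bs+c+(1+\sigma s)(1+e^{-s})=0.
$$

This equation determines $(b,c)$.

**2) Testing with grips applied.** Take a dyad with $k=1$, $\tau=0$ and one-way delay $\delta=3\pi/4$. Let

$$
(m_1,b_1,c_1)=\big(\tfrac8{15},\tfrac45,\tfrac2{15}\big),\qquad(m_2,b_2,c_2)=\big(\tfrac15,\tfrac35,0\big).
$$

Then $w_1(j)=(3+4j)/5$ and $w_2(j)=(4+3j)/5$. Thus $s=j$ solves $w_1w_2=e^{-2s\delta}$, an equation that determines $(m_2,b_2)$ continuously in both $s$ and $c_1$.

Body 2 has $\mathcal T=2\arctan3>3\pi/4$. For body 1, completing the square in $\omega^2$ gives

$$
|w_1(j\omega)|^2\ge\tfrac65(1+c_1)-\tfrac9{25},
$$

and the right side exceeds one for $c_1>2/15$. Increase $c_1$ slightly and solve again for $(m_2,b_2)$. Two gripped copies of body 1 are then stable at every delay, by Lemma 1, and body 2 still passes its test.

**3) Testing only local delays.** Take the chain formed by robot 1, a proxy and robot 2, with unit springs, $\tau=0$ and no grips. Let the first link be undelayed, and let the second have one-way delay $\delta=3\pi/4$. Give both the proxy and robot 2 mass $\varepsilon^2/4$ and damping $\varepsilon$. Their twin margins are infinite. Robot 1 passes the local test for all positive parameters, because its only link is undelayed.

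A root occurs when

$$
m_1s^2+b_1s+1=\frac1{2w_p(s)-e^{-2s\delta}/w_2(s)}.
$$

At $s=j$, the right side tends to $(2+j)/5$ as $\varepsilon\to0$. For small $\varepsilon$, the equation therefore determines positive parameters $(m_1,b_1)$ near $(3/5,1/5)$.

**4) Non-reciprocal coupling.** Arrange four identical bodies in a directed ring, each pulled only towards its predecessor by an undelayed unit spring. The characteristic equation is $(ms^2+bs+1)^4=1$. For $m=b=1$, the twin margin is $\pi/2>0$, yet $s=j$ solves $ms^2+bs+1=j$. This equation determines $(m,b)$. ∎
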